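\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\title{The Efficiency Cost of Envy-Freeness\\ in Truthful Network Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how efficient an auction via a social network can be if no participant may envy another. We consider strategy-proof, individually rational, and envy-free mechanisms for $k$ items, with unbounded valuations, sufficiently many buyers, and no limit on the seller's deficit. For identical items with decreasing marginal utility, the best worst-case efficiency of a deterministic mechanism is exactly $\lfloor\sqrt k\rfloor/k$. Takanashi, Kawasaki, Todo, and Yokoo (2019) claimed this value under strategy-proofness alone. That claim is false, and our result shows that envy-freeness restores it. For distinct items and unit-demand buyers, the best deterministic efficiency is exactly $1/k$, although full efficiency is possible if either the network or envy-freeness is removed. For randomized mechanisms that satisfy the three properties in expectation, the best efficiency is $\Theta(1/\sqrt k)$ for distinct items, and it lies between $\Omega(1/\log k)$ and $O(\log\log k/\log k)$ for identical items. All four impossibility results follow from one ceiling on the utility that a buyer can obtain.
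\end{abstract}

\section{Introduction}

Suppose that a seller can announce an auction only to her acquaintances and must rely on them to pass the news on. A buyer who does so acquires new competitors, so she has to be compensated. The seller may also want to offer all participants the same terms, so that nobody would rather have the items and the payment of somebody else. This requirement is called envy-freeness. It makes compensation difficult, because a reward paid to one buyer becomes an offer to all of them, including the buyers whom she has just invited.

\citet{li2017} introduced auctions via a social network and showed that the VCG mechanism for a single item gives buyers the incentive to spread the information, at the cost of a deficit. \citet{takanashi2019} studied $k$ identical items with decreasing marginal utility. They proposed the generalized Aligned Path Graph (GAPG) mechanism, which obtains a fraction $\lfloor\sqrt k\rfloor/k$ of the optimal surplus, and their Theorem 2 states that no strategy-proof mechanism does better. As we explain in Section 3, a Groves mechanism contradicts that theorem. It is therefore natural to ask whether their bound holds for a standard class of mechanisms, and how far it can be improved within that class.

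We answer this question for envy-free mechanisms. The table gives the best worst-case efficiency of a strategy-proof, individually rational, and envy-free mechanism when valuations are unbounded.
\begin{center}
\begin{tabular}{lcc}
\hline
 & deterministic & randomized\\
 & ($n\ge 2k+1$ buyers) & ($n\ge 15k^4$ buyers)\\
\hline
\begin{tabular}{@{}l@{}}identical items,\\ decreasing marginal utility\end{tabular}
 & $\lfloor\sqrt k\rfloor/k$
 & \begin{tabular}{@{}c@{}}$\Omega(1/\log k)$ and\\ $O(\log\log k/\log k)$\end{tabular}\\[3ex]
distinct items, unit demand & $1/k$ & $\Theta(1/\sqrt k)$\\
\hline
\end{tabular}
\end{center}
The deterministic entries are exact for every $k$. Randomized mechanisms need to satisfy the three properties only in expectation. The impossibility results allow arbitrary transfers and do not assume anonymity or continuity. They are caused by the combination of the network and envy-freeness. Without envy-freeness, full efficiency is possible in both rows. Without the network, deterministic envy-free mechanisms achieve $\Omega(1/\log k)$ in the first row and $1$ in the second.

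Our main tool is a ceiling on utilities. Suppose that no participant values any bundle above $V$ and that many potential buyers are still uninformed. We show that no participant's utility can be much larger than $V$, whatever the seller is prepared to pay. An efficient mechanism, however, must compensate the buyers for several kinds of competition, and these compensations accumulate. Each impossibility proof makes them accumulate beyond the ceiling.

Several lines of work are related to ours. The known limits on efficiency in network auctions restrict the transfers. \citet{xiao2023} exclude a constant ratio under weak budget balance, \citet{chen2022} obtain ratio zero for Sybil-proof mechanisms without deficit, and \citet{fang2023} study mechanisms without rewards. \citet{kawasaki2020} and \citet{zhang2026} design mechanisms without deficit. \citet{gu2024} study fairness in network auctions, measured by the Shapley value rather than by envy. Without a network, \citet{leonard1983} shows that VCG is envy-free for unit-demand buyers, and \citet{papai2003} and \citet{ohseto2006} describe envy-free Groves mechanisms in particular domains. \citet{cohen2010} and \citet{feldman2012} show that exact efficiency can conflict with truthfulness and envy-freeness, and \citet{fleischer2011} prove an approximation lower bound for truthful envy-free scheduling. We know of no earlier efficiency bound for envy-free auctions via a social network.

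Section 2 gives the model. Section 3 states the ceiling and treats identical items. Section 4 treats distinct items and a weaker form of envy-freeness. Section 5 concludes, and the Appendix contains the proofs.

\section{Model}

A seller $s$ has $k$ items, and $N=\{1,\ldots,n\}$ is the set of buyers. A valuation assigns a non-negative value to each bundle and the value $0$ to the empty bundle. We consider two environments.
\begin{itemize}
\item \emph{Identical items.} The value $v_i(q)$ depends only on the number $q$ of items, and it is non-decreasing and concave in $q$.
\item \emph{Distinct items.} Buyer $i$ has a value $v_{i,j}\ge0$ for each item $j$ and has unit demand: $v_i(X)=\max_{j\in X}v_{i,j}$.
\end{itemize}
Every valuation of the relevant form is possible. In particular, values have no upper bound, as in the multi-item model of \citet{takanashi2019}. Let $\iota$ be the valuation that equals $1$ on every nonempty bundle. Its non-negative multiples belong to both environments. A valuation $v$ is \emph{bounded by $V$} if $v\le V\iota$.

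The type of buyer $i$ is $(v_i,R_i)$, where the set of neighbors $R_i$ can be any subset of $N\setminus\{i\}$. She may declare any valuation and any $R'_i\subseteq R_i$, and we say that she \emph{invites} $R'_i$. The seller invites a given set $R_s$. A buyer is \emph{informed} if a chain of invitations leads from $s$ to her. Her \emph{distance} is the length of a shortest such chain.

A mechanism maps the declared types to disjoint bundles $X_i$ and payments $p_i\in\mathbb R$. A negative payment is a reward. Items may remain unsold. Uninformed buyers get nothing and pay nothing, and their declarations do not affect the outcome. If the mechanism is randomized, then $v(X_i)$ and $p_i$ denote expectations. Thus $\iota(X_i)$ is the probability that $i$ gets an item. The utility of $i$ is $v_i(X_i)-p_i$. When we speak of the utilities at a profile, we take its declarations to be truthful.

We first recall the incentive requirements.

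\begin{defi}
A mechanism is \emph{strategy-proof} if, for all declarations of the others, each buyer maximizes her utility by declaring her true valuation and inviting all her neighbors. It is \emph{individually rational} if this utility is never negative.
\end{defi}

Next, we define fairness among the participants.

\begin{defi}
A mechanism is \emph{envy-free} if $v_i(X_i)-p_i\ge v_i(X_j)-p_j$ at every profile and for all informed buyers $i$ and $j$.
\end{defi}

Informed buyers with the same valuation then have the same utility. We call a mechanism \emph{admissible} if it is strategy-proof, individually rational, and envy-free. Finally, we define the efficiency guarantee.

\begin{defi}
A mechanism is \emph{$\alpha$-efficient} if, at every profile, the surplus $\sum_i v_i(X_i)$ is at least $\alpha$ times the largest surplus attainable among the informed buyers.
\end{defi}

Our mechanisms work for every $n$ and every $R_s$. Our impossibility results already hold for $R_s=\{1\}$.

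\section{Mechanisms for identical items}

Let $n_k=\lfloor\sqrt k\rfloor$. We begin with a counter-example to Theorem 2 of \citet{takanashi2019}, as stated in the version of April 2019. Allocate the items efficiently among the informed buyers, and pay each informed buyer the total declared value that the others obtain \citep{groves1973}. The utility of a buyer is then the total surplus. Neither a false valuation nor a withheld invitation can increase it. This variant of the network VCG mechanism is strategy-proof, individually rational, and $1$-efficient, whereas $n_k/k<1$ for $k\ge2$.

The proof of that theorem argues that the price of additional items cannot rise with the value of a competitor whom the buyer could hide. This overlooks that the buyer can be compensated for the higher price. The compensation above creates envy, however. If there are two items and two informed buyers who want one item each, with values $3$ and $1$, then both get an item, but the first is paid $1$ and the second is paid $3$.

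The next proposition limits the compensation that is possible without envy. It holds in both environments.

\begin{prop}\label{p:ceiling}
Fix a strategy-proof and envy-free mechanism and $\epsilon>0$. There is a constant $K$ with the following property. Let $V$ be a positive integer, and consider a profile with $m<n$ informed buyers whose valuations are bounded by $V$. Then the utility of every informed buyer is at most
\[
\Bigl(1+\epsilon+\frac{mk}{n-m}\Bigr)V+K .
\]
If the mechanism is deterministic and $n-m>k$, the bound improves to $(1+\epsilon)V+K$.
\end{prop}
\begin{proof}
See Appendix A.1.
\end{proof}

The idea is that a buyer might know all the uninformed buyers, and they might all have valuation $V\iota$. Inviting them cannot hurt her. Once they are present, she can be no better off than they are, and their utility turns out to be at most about $V$. This leads to our first impossibility result.

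\begin{theo}\label{t:iddet}
For identical items and $n\ge2k+1$, no deterministic admissible mechanism is $\alpha$-efficient with $\alpha>n_k/k$.
\end{theo}
\begin{proof}
See Appendix A.2.
\end{proof}

The proof retains the counting idea of \citet{takanashi2019}: a better mechanism would have to give some winner at most $n_k$ items. We show that such a winner must also receive money, and that this breaks the ceiling.

We now give a matching mechanism. Let $b$ and $m$ be positive integers with $bm\le k$. The \emph{free-bundle mechanism} $\mathrm{FB}(b,m)$ ranks the informed buyers by their declared values for $b$ items, breaking ties by their numbers. The first $m$ buyers, or all of them if there are fewer, get $b$ items each and pay nothing. Every other informed buyer is paid the $m$-th highest declared value for $b$ items. The mechanism $\mathrm{FB}(n_k,n_k)$ is the GAPG mechanism without the payment term that depends on a buyer's position.

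\begin{theo}\label{t:fb}
Every free-bundle mechanism is admissible, and $\mathrm{FB}(n_k,n_k)$ is $\frac{n_k}{k}$-efficient. The mechanism that draws $b$ uniformly from the powers of two in $[1,k]$ and runs $\mathrm{FB}(b,\lfloor k/b\rfloor)$ is admissible and $\frac1{2\log_2k+2}$-efficient.
\end{theo}
\begin{proof}
See Appendix A.3.
\end{proof}

Theorems \ref{t:iddet} and \ref{t:fb} determine the deterministic optimum exactly. Drawing a random bundle size is a known device; see, for example, \citet{ron2025}. No other use of randomness improves on it by more than a factor $O(\log\log k)$.

\begin{theo}\label{t:idrand}
For identical items, $k\ge16$, and $n\ge15k^4$, every randomized admissible mechanism that is $\alpha$-efficient has $\alpha\le 9\ln\ln k/\ln k$.
\end{theo}
\begin{proof}
See Appendix A.4.
\end{proof}

\section{Mechanisms for distinct items}

For unit-demand buyers who are all known to the seller, VCG is efficient and admissible \citep{leonard1983}. In a network, a deterministic admissible mechanism cannot guarantee more than it would by giving everything to one buyer.

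\begin{theo}\label{t:disdet}
For distinct items and $n\ge2k+1$, no deterministic admissible mechanism is $\alpha$-efficient with $\alpha>1/k$. The mechanism $\mathrm{FB}(k,1)$, which offers all items as one bundle, is admissible and $\frac1k$-efficient.
\end{theo}
\begin{proof}
See Appendices A.2 and A.3.
\end{proof}

The guarantee of $\mathrm{FB}(k,1)$ holds for all monotone valuations. Hence $1/k$ is also the exact answer for every class of monotone valuations that contains the unit-demand ones, such as gross substitutes or submodular valuations.

Randomization helps, but the loss remains polynomial.

\begin{theo}\label{t:disrand}
For distinct items and $n\ge15k^4$, every randomized admissible mechanism that is $\alpha$-efficient has $\alpha\le6/\sqrt k$.
\end{theo}
\begin{proof}
See Appendix A.4.
\end{proof}

Next, we construct a mechanism that attains this order. Let $c=\lceil\sqrt k\rceil$. The \emph{share mechanism} works as follows, using the declared values.
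\begin{enumerate}
\item For each item $j$, let $A_j$ consist of the $c$ informed buyers with the highest values for $j$, and let $P_j$ be the $c$-th highest of these values. If fewer than $c$ buyers are informed, $A_j$ contains all of them and $P_j=0$.
\item Let $H$ consist of the $c$ items with the highest $P_j$.
\item The \emph{score} of item $j$ for buyer $i$ is $z_{i,j}=\max\{v_{i,j},P_j\}$. Let $J_i$ consist of the $c$ items with the highest scores for $i$, with ties broken in favor of items in $H$.
\item For each $j\in J_i$, an informed buyer $i$ gets item $j$ with probability $1/c$ if $i\in A_j$. Otherwise she is paid $P_j/c$.
\end{enumerate}
All other ties are broken by the numbers of the buyers or items. The probabilities sum to at most $1$ for each buyer and for each item. By the Birkhoff--von Neumann theorem, they are realized by a lottery in which nobody gets more than one item, and the mechanism uses such a lottery.

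\begin{theo}\label{t:share}
For distinct items, the share mechanism is admissible and $\frac1{2\sqrt k+1}$-efficient.
\end{theo}
\begin{proof}
See Appendix A.5.
\end{proof}

Finally, we identify which comparisons between buyers cause the deterministic bounds. Say that a mechanism \emph{respects distance} if no informed buyer envies a buyer whose distance is at least her own. When the seller knows everybody, this is the same as envy-freeness. Let $h_k=1+\frac12+\cdots+\frac1k$.

\begin{prop}\label{p:distance}
In each environment there is a deterministic, strategy-proof, and individually rational mechanism that respects distance. It is $1$-efficient for distinct items, and $\frac1{2h_k+2}$-efficient for $k\ge2$ identical items.
\end{prop}
\begin{proof}
See Appendix A.6.
\end{proof}

This proposition is a short application of \citet{leonard1983} and \citet{shapley1962}. Logarithmic guarantees without a network are also known from the clock auctions of \citet{gkatzelis2017}. Its role here is to show that the losses in Theorems \ref{t:iddet} and \ref{t:disdet} arise because buyers may not envy those who are closer to the seller.

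\section{Concluding Remarks}

We determined the best efficiency of deterministic admissible mechanisms in two environments. For identical items, the allocation rule of the GAPG mechanism is optimal among them, although it is not optimal among all strategy-proof mechanisms. For distinct items, no deterministic admissible mechanism has a better guarantee than the grand bundle, and lotteries raise the guarantee from $1/k$ to $\Theta(1/\sqrt k)$.

Our results have two limitations. First, our mechanisms pay the buyers and are not weakly budget balanced. Second, the impossibility results need unbounded valuations. If all values were known to be at most $v^*$, the seller could run an admissible auction with non-negative payments among the informed buyers, and pay each of them $v^*$ times the total number of invitations. This would make every invitation worthwhile without creating envy.

For randomized mechanisms and identical items, a factor $O(\log\log k)$ still separates our bounds. We also leave open whether $n_k/k$ remains optimal when envy-freeness is replaced by resistance to coalitions.

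\appendix
\section{Appendix}

\subsection{The proof of Proposition \ref{p:ceiling}}

Fix a strategy-proof and envy-free mechanism. Define $\eta_D=0$ if the mechanism is deterministic and $D>k$, and $\eta_D=k/D$ otherwise. The first lemma says that the utility of a large group of identical buyers is almost available to everybody.

\begin{lemm}\label{l:crowd}
Suppose that $D$ informed buyers have the same valuation $w$, bounded by $V$, and let $U$ be their common utility. Then every informed buyer has utility at least $U-\eta_DV$.
\end{lemm}
\begin{proof}
At most $k$ buyers get items, so one of the $D$ buyers, say $j$, has $\iota(X_j)\le\eta_D$. Hence $-p_j=U-w(X_j)\ge U-\eta_DV$. Valuations are non-negative and nobody envies $j$, so every informed buyer has utility at least $-p_j$.
\end{proof}

The second lemma bounds the utility when all buyers are identical. For efficient single-item mechanisms, such a bound is implicit in \citet{papai2003} and \citet{ohseto2006}. We need it for arbitrary allocation rules, including discontinuous and randomized ones.

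\begin{lemm}\label{l:tie}
For every $\epsilon>0$ there is a constant $K$ with the following property. If all $n$ buyers are informed and have valuation $V\iota$, where $V$ is a positive integer, then their common utility is at most $(1+\epsilon)V+K$.
\end{lemm}
\begin{proof}
There are finitely many patterns of invitations, so we may fix one in which everybody is informed. For a vector $t$ of non-negative integers, consider the profile in which each buyer $i$ has valuation $t_i\iota$. Let $U(t)$ be the common utility of the buyers with the largest $t_i$. Choose an integer $L\ge\max\{2,2n/\epsilon\}$ and put
\[
\Phi(t)=U(t)-\max_i t_i-\frac2L\sum_i t_i .
\]
We claim that, if $T=\max_it_i\ge L^L$, then one coordinate of $t$ can be lowered by a positive integer without decreasing $\Phi$.

Take $i$ with $t_i=T$ and hold the other buyers fixed. Let $x(a)$ be the probability that $i$ gets an item, and $u(a)$ her utility, when her valuation is $a\iota$. Strategy-proofness gives
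\begin{equation}\label{e:slope}
(a'-a)\,x(a)\le u(a')-u(a)\le(a'-a)\,x(a')\qquad(a<a').
\end{equation}
In particular, $x$ is non-decreasing. The $L$ numbers $x(T-L^{l-1})-x(T-L^l)$, for $l=1,\ldots,L$, sum to at most $1$. So there is $d\in\{L,L^2,\ldots,L^L\}$ with
\[
x(T-d/L)\le x(T-d)+1/L .
\]
Apply \eqref{e:slope} on the intervals $[T-d/L,T]$ and $[T-d,T-d/L]$ to get
\begin{equation}\label{e:drop}
u(T)-u(T-d)\le\frac dL+d\,x(T-d/L)\le d\,x(T-d)+\frac{2d}L .
\end{equation}
Let $t'$ be obtained by lowering $t_i$ to $T-d$, and let $T'=\max_jt'_j\in[T-d,T]$. At $t'$, a buyer with valuation $T'\iota$ does not envy $i$. Together with \eqref{e:drop} and $u(T)=U(t)$, this yields
\begin{align*}
U(t')&\ge u(T-d)+(T'-T+d)\,x(T-d)\\
&\ge U(t)-\frac{2d}L-(T-T')\,x(T-d)\\
&\ge U(t)-\frac{2d}L-(T-T').
\end{align*}
Hence $\Phi(t')\ge\Phi(t)$, which proves the claim.

Start at $(V,\ldots,V)$ and apply the claim repeatedly. We reach a vector whose coordinates are all smaller than $L^L$. There are finitely many such vectors; let $K$ be the maximum of $\Phi$ over them. Then $U(V,\ldots,V)\le V+2nV/L+K\le(1+\epsilon)V+K$.
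\end{proof}

Now consider a profile as in the proposition, and an informed buyer $i$ with utility $u$. Let $D=n-m$. Give the $D$ uninformed buyers the valuation $V\iota$ and no neighbors, which does not change the outcome. Then add them to the neighbors of $i$, and let her invite them. Since she could withhold these invitations, her utility is still at least $u$.

All buyers are now informed, and we keep the invitations fixed from here on. Let $U$ be the common utility of the buyers with valuation $V\iota$. They do not envy $i$, and $v_i\le V\iota$, so $U\ge u$.

Change the valuations of the $m$ original buyers to $V\iota$, one at a time. Just before her change, the buyer concerned has utility at least $U-\eta_DV$ by Lemma \ref{l:crowd}. The change does not lower her utility, because she could still declare her old valuation, which is at most $V\iota$. After the change, her utility is the new value of $U$. Thus each change lowers $U$ by at most $\eta_DV$. At the end, Lemma \ref{l:tie} applies, so
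\[
u-m\eta_DV\le(1+\epsilon)V+K .
\]
This gives both bounds in the proposition. \qed

\subsection{The proof of Theorem \ref{t:iddet} and of the impossibility in Theorem \ref{t:disdet}}

Both statements are trivial for $k=1$, so let $k\ge2$. We treat the two environments together with the following notation.
\begin{itemize}
\item For identical items, let $r=n_k$, $\psi(q)=\min\{q,r+1\}$, and $\psi^*=r+1$.
\item For distinct items, let $r=1$, let $\psi(X)$ be $1$ if $X$ contains item $1$ and $0$ otherwise, and let $\psi^*=1$.
\end{itemize}
In both cases, $\psi$ is integer-valued with maximum $\psi^*\le k$, and $a\iota+b\psi$ is a possible valuation for all $a,b\ge0$. Moreover, at most $r$ disjoint bundles can have $\psi=\psi^*$. For identical items, this is because $(n_k+1)^2>k$.

Suppose that a deterministic admissible mechanism is $\alpha$-efficient with $\alpha>r/k$, and let $R_s=\{1\}$.

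First, buyer 1 can always obtain a bundle with $\psi=\psi^*$ for a payment of at most $k$, by inviting nobody. For identical items, she declares $v(q)=q$ and gets at least $\alpha k>r$ items. For distinct items, she declares $\psi$ and gets item $1$. In both cases, individual rationality at the declared type bounds the payment by $k$.

Second, choose $\delta>0$ with $\alpha k(1-4k\delta)>r$. For a positive integer $V$, put $x=(1-4k\delta)V$ and $y=\delta V$. Let buyer 1 invite buyers $2,\ldots,k$, who invite nobody, and let
\[
v_1=(x+3ky)\iota+y\psi,\qquad v_2=\cdots=v_k=x\iota+2y\psi .
\]
These valuations are bounded by $V$. Giving one item to each of the $k$ buyers yields at least $kx$, so the mechanism obtains a surplus of at least $\alpha kx>rV$. Hence more than $r$ buyers get items, and one of them, say $i$, has $\psi(X_i)<\psi^*$.

We claim that $X_1$ is nonempty and $\psi(X_1)<\psi^*$. This is clear if $i=1$. Otherwise, adding the two no-envy inequalities between $1$ and $i$ gives $(v_1-v_i)(X_1)\ge(v_1-v_i)(X_i)$. After division by $y$, this reads
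\[
3k\,\iota(X_1)-\psi(X_1)\ge 3k-\psi(X_i)>0 .
\]
So $\iota(X_1)=1$ and $\psi(X_1)\le\psi(X_i)$, as claimed.

Third, buyer 1 does not gain from the deviation in the first step. Therefore $y\psi(X_1)-p_1\ge y\psi^*-k$, and so
\[
-p_1\ge\delta V-k .
\]
Now change her true valuation to $V\iota$. She can still declare $v_1$, get the nonempty bundle $X_1$, and pay $p_1$. Her utility is therefore at least $(1+\delta)V-k$. But only $m=k$ buyers are informed, and $n-m>k$. Proposition \ref{p:ceiling} with $\epsilon=\delta/2$ bounds her utility by $(1+\delta/2)V+K$. This is a contradiction for large $V$. \qed

\subsection{The proof of Theorem \ref{t:fb} and of the guarantee in Theorem \ref{t:disdet}}

Consider $\mathrm{FB}(b,m)$ and an informed buyer $i$. Let $t_i$ be the $m$-th highest declared value for the bundle among the other informed buyers, or $0$ if there are fewer than $m$ of them. Whatever she declares, she either gets the bundle for free or is paid $t_i$. A truthful valuation gives her the better of these, so her utility is $\max\{v_i(b),t_i\}\ge0$. The number $t_i$ does not depend on her declared valuation and cannot increase when she withholds invitations. Hence the mechanism is strategy-proof and individually rational.

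All winners have the same outcome, and so do all losers. A winner values the bundle at least as much as the reward paid to a loser, and a loser values it at most that much. Hence the mechanism is envy-free. The same arguments apply to $\mathrm{FB}(k,1)$ with distinct items, and a fixed lottery over admissible mechanisms is admissible.

For efficiency, let $(q_i)$ be an optimal allocation of identical items, and put $a_i=v_i(n_k)$. Define $\omega_i=\max\{1,q_i/n_k\}$ if $q_i>0$, and $\omega_i=0$ otherwise. By monotonicity and concavity, $v_i(q_i)\le\omega_ia_i$. Each $\omega_i$ is at most $k/n_k$, and $\sum_i\omega_i\le\sum_iq_i\le k$. So $\sum_i\omega_ia_i$ is at most $k/n_k$ times the sum of the $n_k$ largest $a_i$. That sum is the surplus of $\mathrm{FB}(n_k,n_k)$.

For a power of two $b\le k$, at most $\lfloor k/b\rfloor$ buyers have $b\le q_i<2b$, and each of them has $v_i(b)\ge v_i(q_i)/2$. So $\mathrm{FB}(b,\lfloor k/b\rfloor)$ obtains at least half of their contribution to the optimum. Averaging over the at most $\log_2k+1$ choices of $b$ proves the randomized guarantee.

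Finally, for distinct items, an optimal allocation has at most $k$ winners. None of them obtains more than the highest value for the grand bundle, so $\mathrm{FB}(k,1)$ is $\frac1k$-efficient. \qed

\subsection{The proof of Theorems \ref{t:idrand} and \ref{t:disrand}}

Fix an admissible $\alpha$-efficient mechanism with $n\ge15k^4$, and let $R_s=\{1\}$. We may assume $\alpha\ge5/k$, since otherwise both bounds hold. Call the smallest utility of an informed buyer the \emph{floor} of a profile. The floor is non-negative by individual rationality.

Let $V$ be a positive integer. If at most $5k^3$ buyers are informed and their valuations are bounded by $V$, then $mk/(n-m)\le1/2$. So Proposition \ref{p:ceiling} with $\epsilon=1/4$ shows that
\begin{equation}\label{e:floor}
\text{the floor is at most }\tfrac74V+K,
\end{equation}
where $K$ does not depend on $V$. The next lemma lets us raise the floor repeatedly.

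\begin{lemm}\label{l:raise}
Suppose that an informed buyer $i$ has a valuation $w$ bounded by $V/2$, and that $w(X_i)\ge\alpha V/4$. Change her valuation to $2w$, and let her additionally invite some previously uninformed buyers, at least $4k^2$ of whom have valuation $2w$. Then the floor rises by at least $\alpha V/5$.
\end{lemm}
\begin{proof}
Let $\phi$ be the old floor, and let $(X_i,p_i)$ be the old outcome of $i$. With her new type, she can still make her old declaration. So her new utility is at least
\[
2w(X_i)-p_i\ge\phi+\alpha V/4 .
\]
The new buyers with valuation $2w$ have the same utility as she does. By Lemma \ref{l:crowd}, the new floor is at least $\phi+\alpha V/4-V/(4k)$. This is at least $\phi+\alpha V/5$, because $\alpha\ge5/k$.
\end{proof}

In both constructions below, a newly informed buyer invites nobody until she is selected as the buyer $i$ of Lemma \ref{l:raise}.

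\paragraph{Distinct items.}
Initially, buyer 1 invites buyers $2,\ldots,k$. For $j=1,\ldots,k$, buyer $j$ has value $V/2$ for item $j$ and value $0$ for the other items. We perform $T=\lceil\alpha k/4\rceil$ rounds, each of which marks one item. Throughout, each informed buyer values only one item, at no more than $V$, and an unmarked item $j$ is valued only by buyer $j$, at $V/2$.

At the start of a round, at most $T-1<\alpha k/4$ items are marked, and they contribute at most $\alpha kV/4$ to the surplus. The optimal surplus is at least $kV/2$, so the unmarked items contribute at least $\alpha kV/4$. Hence there is an unmarked item $j$ such that buyer $j$ obtains an expected value of at least $\alpha V/4$. Apply Lemma \ref{l:raise} to her, with exactly $4k^2$ new buyers, and mark item $j$.

At the end, at most $k+4k^2T\le5k^3$ buyers are informed, and the floor is at least $T\alpha V/5\ge\alpha^2kV/20$. Letting $V\to\infty$ in \eqref{e:floor} gives $\alpha^2k\le35$. This proves Theorem \ref{t:disrand}.

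\paragraph{Identical items.}
Put $\rho=\lceil8/\alpha\rceil$ and $T=\lfloor\log_\rho k\rfloor+1\le k$. For $t=1,\ldots,T$, define
\[
Q_t=\rho^{T-t}\le k,\qquad g_t=\lfloor k/Q_t\rfloor\ge\frac{k}{2Q_t},\qquad
w_t(q)=\frac V2\min\Bigl\{\frac q{Q_t},1\Bigr\}.
\]
Group $t$ consists of $g_t$ buyers with valuation $w_t$. Initially only group 1 is informed: buyer 1 belongs to it and invites its other members.

We perform $T$ rounds. At the start of round $t$, group $t$ is informed, and every other informed buyer has valuation $w_{t'}$ or $2w_{t'}$ for some $t'<t$. The marginal values of these other buyers are at most $V/(\rho Q_t)$. So they contribute at most
\[
\frac{kV}{\rho Q_t}\le\frac{2g_tV}{\rho}\le\frac{\alpha g_tV}4
\]
to the surplus. Giving $Q_t$ items to each member of group $t$ would yield $g_tV/2$. Hence group $t$ contributes at least $\alpha g_tV/4$, and one of its members obtains an expected value of at least $\alpha V/4$. Apply Lemma \ref{l:raise} to her. She invites $4k^2$ new buyers with valuation $2w_t$ and, if $t<T$, also group $t+1$.

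At the end, at most $T(k+4k^2)\le5k^3$ buyers are informed, and the floor is at least $T\alpha V/5$. Letting $V\to\infty$ in \eqref{e:floor} gives $T\alpha\le35/4$. Since $T>\ln k/\ln\rho$ and $\rho\le9/\alpha$, we obtain
\[
\alpha\ln k\le9\ln(9/\alpha).
\]
If $\alpha\ge9/\ln k$, the right-hand side is at most $9\ln\ln k$. Otherwise $\alpha<9/\ln k\le9\ln\ln k/\ln k$, because $k\ge16$. This proves Theorem \ref{t:idrand}. \qed

\subsection{The proof of Theorem \ref{t:share}}

Each buyer gets at most one item, so her value for any buyer's lottery is linear in its probabilities. We have $z_{i,j}=v_{i,j}$ if $i\in A_j$, and $z_{i,j}=P_j$ otherwise. The utility of a truthful informed buyer is therefore
\[
u_i=\frac1c\max_{|J|=c}\ \sum_{j\in J}z_{i,j}\ \ge0 .
\]
If she took the outcome of another buyer $i'$, each $j\in J_{i'}$ would give her either $v_{i,j}/c$ or $P_j/c$. Both are at most $z_{i,j}/c$, so the mechanism is envy-free.

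Let $t_{i,j}$ be the $c$-th highest value for $j$ among the other informed buyers when $i$ invites all her neighbors, or $0$ if there are fewer than $c$ of them. Under truth-telling, $z_{i,j}=\max\{v_{i,j},t_{i,j}\}$. Under any declaration, she is assigned a set of $c$ items, and each item $j$ in it gives her either the value $v_{i,j}/c$ or a reward. The reward is $1/c$ times the $c$-th highest value of the other informed buyers, so it is at most $t_{i,j}/c$. Her utility is thus at most $u_i$, and the mechanism is strategy-proof.

We turn to efficiency. Let $G_i$ be the sum of $v_{i,j}$ over the items $j\in J_i$ with $i\in A_j$. The surplus is $S=\frac1c\sum_iG_i$. Let $\tau=\min_{j\in H}P_j$.

First, we show that
\begin{equation}\label{e:H}
S\ge\sum_{j\in H}P_j .
\end{equation}
Fix $i$, and pair each $j'\in H\setminus J_i$ with a different $j\in J_i\setminus H$. The tie-breaking rule gives $z_{i,j}>z_{i,j'}\ge P_{j'}\ge P_j$. Hence $i\in A_j$ and $v_{i,j}>P_{j'}$. Also, each $j\in H\cap J_i$ with $i\in A_j$ contributes $v_{i,j}\ge P_j$ to $G_i$. Thus $G_i\ge\sum_{j\in H:\,i\in A_j}P_j$. Summing over $i$ proves \eqref{e:H}, because $|A_j|=c$ whenever $P_j>0$.

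Second, we show that $G_i\ge v_{i,j}$ whenever $v_{i,j}>\max\{P_j,\tau\}$. In this case $i\in A_j$, so the claim is clear if $j\in J_i$. Otherwise, all $c$ items in $J_i$ have a score of at least $v_{i,j}>\tau$. At most $c-1$ items $j'$ have $P_{j'}>\tau$. So some $j'\in J_i$ has $z_{i,j'}>P_{j'}$, which means that $i\in A_{j'}$ and $v_{i,j'}\ge v_{i,j}$.

Now take an optimal matching of informed buyers to items. Its pairs with $v_{i,j}>\max\{P_j,\tau\}$ contribute at most $\sum_iG_i=cS$. By \eqref{e:H}, its other pairs contribute at most
\[
\sum_{j=1}^k\max\{P_j,\tau\}=\sum_{j\in H}P_j+(k-c)\tau\le\frac kc\sum_{j\in H}P_j\le\frac kcS .
\]
The optimal surplus is therefore at most $(c+k/c)S\le(2\sqrt k+1)S$. \qed

\subsection{The proof of Proposition \ref{p:distance}}

Divide the items into fixed lots. For distinct items, each item is a lot. For identical items, take lots of sizes $b_t=\lceil k/(2h_kt)\rceil$ for $t=1,\ldots,\lfloor k/2\rfloor$. These sizes sum to at most $k/2+k/2=k$.

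For a set $B$ of buyers, let $W(B)$ be the largest surplus when each member of $B$ gets at most one lot. Let $I$ be the set of informed buyers, and let $F_i$ be the set of informed buyers whose distance exceeds that of $i$. The mechanism chooses an assignment that attains $W(I)$ for the declared valuations, and charges each informed buyer
\[
p_i=\Bigl(W(I\setminus\{i\})-\sum_{j\ne i}v_j(X_j)\Bigr)-W(F_i).
\]
We use two classical facts about assignment problems. The Clarke payments, which are the terms in parentheses, are envy-free \citep{leonard1983}. The set function $W$ is submodular \citep{shapley1962}.

The reward $W(F_i)$ depends on $i$ only through her distance and is non-increasing in it. By the first fact, the mechanism respects distance.

Let $C$ be the set of the other buyers whose distance is at most that of $i$. The declaration of $i$ does not affect $C$. For given invitations, the true valuation maximizes her utility, which is then
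\[
W(I)-\bigl(W(F_i\cup C)-W(F_i)\bigr).
\]
This is non-negative, since $F_i\cup C\subseteq I$. Withholding invitations can only shrink $I$ and $F_i$. It cannot raise the first term, and by submodularity it cannot lower the term in parentheses. So the mechanism is strategy-proof and individually rational.

For distinct items, $W(I)$ is the optimal surplus. For identical items, number the buyers so that their optimal quantities satisfy $q_1\ge q_2\ge\cdots$. Then $q_t\le k/t$. For $t\le k/2$, lot $t$ has at least $q_t/(2h_k)$ items, so by concavity these buyers contribute at most $2h_kW(I)$ to the optimum. At most $\lceil k/2\rceil$ further buyers have a positive quantity, and each of them has one item. The $\lfloor k/2\rfloor$ lots can serve the more valuable half of them, so they contribute at most $2W(I)$. The optimal surplus is therefore at most $(2h_k+2)W(I)$. \qed

\end{document}
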